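# Limits to scalable evaluation, simplified: Two slopes explain the factor two

Claude

*Autonomous unpublished manuscript*

## Abstract

Judgments from a language model are cheap, but debiasing them takes ground truth labels. Dorner, Nastl and Hardt proved that a judge no more accurate than the evaluated model can at most double the effective number of such labels. Their main theorem says that the squared correlation between judge and ground truth is then at most one half. We prove this theorem in a few lines, with no calculus and no case distinction. The squared correlation is the product of two regression slopes. Each slope is a difference of two probabilities, and for one of them the hypothesis places both probabilities between one half and one. We also give a short proof of the step from correlation to sample size, which originally relied on computer algebra. The complete argument uses nothing beyond conditioning and the Cauchy–Schwarz inequality. It also extends the bound for non-binary judges from one particular estimator to all unbiased estimators.

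## 1 Introduction

A common way to evaluate a model is to have a second model score many of its outputs, and to correct the result with a few expert labels. How many expert labels does this save? Dorner, Nastl and Hardt (2025), henceforth DNH, answered the question for the *evaluation frontier*, where the evaluated model is at least as accurate as its judge. In that regime, no unbiased estimator does better than the plain average of twice as many expert labels.

The existing proofs take considerable computation. DNH first invert a $3\times3$ Fisher information matrix symbolically, to show that the savings are governed by the squared correlation $\rho^2$ between judge and ground truth. They then obtain $\rho^2\le 1/2$ by maximizing a rational function of three variables. Their paper also contains a shorter route to this inequality, through the soft agreement of a recalibrated judge. Section 5 compares both routes with ours.

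There is a direct reason for the constant. At the frontier, the evaluated model is right at least half of the time *whatever the judge says*. Changing the verdict therefore moves the probability of a correct answer by at most one half. That movement is a regression slope, and for binary variables the absolute value of either regression slope bounds $\rho^2$.

### 1.1 Our contributions

We work under the assumptions of DNH and use none of their results.

- We first bound the variance of every unbiased estimator by comparing one coefficient in a polynomial identity (Theorem 1).
- We then give our short proof of their main theorem (Theorem 2, their Theorem 6). The factor two follows for all sample sizes (Corollary 3, their Corollary 7).
- The variance argument applies unchanged to non-binary judges. This extends their sample efficiency bound for such judges to all unbiased estimators (Theorem 4).

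The whole proof of the main result is in Sections 2 and 3. For completeness, the appendix recovers the exact optimal variance and shows that the constant is tight.

## 2 Formal setup and motivation

Fix the evaluated model. On a random prompt, it receives a ground truth score $s\in\{0,1\}$, and a proxy score $\tilde s\in\{0,1\}$ from the judge. As in DNH, we assume that

$$
b=\mathbb P(s=1),\qquad p=\mathbb P(\tilde s=1\mid s=1),\qquad q=\mathbb P(\tilde s=0\mid s=0)
$$

lie in $(0,1)$. Equivalently, all four probabilities in the following table are positive.

| | $\tilde s=1$ | $\tilde s=0$ |
|---|---|---|
| $s=1$ | $\mathrm{TP}$ | $\mathrm{FN}$ |
| $s=0$ | $\mathrm{FP}$ | $\mathrm{TN}$ |

The *agreement rate* is $\mathrm{AG}=\mathbb P(s=\tilde s)$, and the frontier is the regime $1/2\le \mathrm{AG}\le b$. We write $\rho$ for the Pearson correlation of $s$ and $\tilde s$.

An estimator sees $n\geq 1$ IID pairs $(s_i,\tilde s_i)$ and, independently, $N$ further IID proxy scores $\tilde s_{n+1},\dots,\tilde s_{n+N}$. Let $\Theta$ be the set of estimators that are unbiased for $b$ at every $(b,p,q)\in(0,1)^3$. The average of the $n$ ground truth scores has variance $\operatorname{Var}(s)/n$, so the *sample efficiency factor* of $\hat\theta\in\Theta$ is

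$$
\tau(\hat\theta)=\frac{\operatorname{Var}(s)/n}{\operatorname{Var}\hat\theta}.
$$

### 2.1 Squared correlation is a product of two slopes

The parameters $p$ and $q$ condition on the truth. It helps to condition on the verdict as well, so we set

$$
r_t=\mathbb P(s=1\mid \tilde s=t),\qquad R=r_{\tilde s}=\mathbb E[s\mid\tilde s].
$$

Any function of a binary variable is affine. In particular,

$$
\mathbb E[s\mid \tilde s]=r_0+(r_1-r_0)\,\tilde s,\qquad \mathbb E[\tilde s\mid s]=(1-q)+(p+q-1)\,s .
$$

Since $\operatorname{Cov}(X,Y)=\operatorname{Cov}(X,\mathbb E[Y\mid X])$, this gives

$$
\operatorname{Cov}(s,\tilde s)=(r_1-r_0)\operatorname{Var}\tilde s=(p+q-1)\operatorname{Var}s .
$$

Two classical identities follow:

$$
\rho^2=(r_1-r_0)(p+q-1), \tag{1}
$$

$$
\mathbb E(s-R)^2=\operatorname{Var}s-(r_1-r_0)^2\operatorname{Var}\tilde s=(1-\rho^2)\operatorname{Var}s. \tag{2}
$$

## 3 Limits of debiasing

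We begin by showing that $\rho^2$ limits the savings of any unbiased estimator. We then bound $\rho^2$ at the frontier. The two proofs are independent of each other.

### 3.1 Proxy scores cannot remove the residual variance

The idea is to change the mean of $s$ while keeping the law of $\tilde s$ fixed. The $N$ extra proxy scores cannot detect such a change, yet an unbiased estimator has to follow it.

**Theorem 1.** *Every $\hat\theta\in\Theta$ satisfies $\operatorname{Var}\hat\theta\ge \mathbb E(s-R)^2/n$. By (2), this means that*

$$
\tau(\hat\theta)\le\frac1{1-\rho^2}.
$$

*Proof.* Let $e=s-R$ and $v=\mathbb E e^2$. Then $|e|\le1$ and $\mathbb E[e\mid\tilde s]=0$, so $\mathbb E[se]=v$. For $|\delta|<1$, reweight the law of $(s,\tilde s)$ by the positive factor $1+\delta e$. The result is a probability law under which $\tilde s$ has its original distribution and $s$ has mean $b+\delta v$. Unbiasedness under the new law, written as an expectation under the original one, reads

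$$
\mathbb E\Big[\hat\theta\prod_{i=1}^n(1+\delta e_i)\Big]=b+\delta v .
$$

Both sides are polynomials in $\delta$. Comparing linear coefficients gives $\mathbb E[\hat\theta\sum_{i=1}^n e_i]=v$. The sum has mean zero and variance $nv$, so Cauchy–Schwarz yields $v^2\le nv\operatorname{Var}\hat\theta$. ∎

### 3.2 One slope is at most one half at the frontier

We now turn to the main theorem of DNH.

**Theorem 2.** *If $1/2\le\mathrm{AG}\le b$, then $\rho^2\le1/2$.*

*Proof.* Both $\mathrm{AG}=\mathrm{TP}+\mathrm{TN}$ and $1-\mathrm{AG}=\mathrm{FP}+\mathrm{FN}$ are at most $b=\mathrm{TP}+\mathrm{FN}$. Hence $\mathrm{TN}\le\mathrm{FN}$ and $\mathrm{FP}\le\mathrm{TP}$, which says that $r_0$ and $r_1$ both lie in $[1/2,1]$. By (1),

$$
\rho^2=|r_1-r_0|\cdot|p+q-1|\le\tfrac12\cdot 1. \qquad ∎
$$

Substituting this into Theorem 1 gives the factor two.

**Corollary 3.** *If $1/2\le\mathrm{AG}\le b$, then $\tau(\hat\theta)\le2$ for all $n$ and $N$ and every $\hat\theta\in\Theta$.*

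The proof of Theorem 2 used only the weaker condition $1-b\le\mathrm{AG}\le b$. In words, neither the judge nor its negation predicts $s$ better than the constant verdict "correct".

## 4 Going beyond binary proxies

Now let $\tilde s$ take values in any measurable space. It could be a confidence score, or the list of verdicts from a panel. The score $s$ remains binary with mean $b\in(0,1)$, and we keep the notation $R=\mathbb E[s\mid\tilde s]$. We require estimators in $\Theta$ to be unbiased only under those laws whose density relative to the true law is bounded away from zero and infinity. In the setting of Section 2, this is the same requirement as before.

DNH measure a non-binary judge by the *soft agreement* of its recalibrated score,

$$
\mathrm{SO}(R)=\mathbb E\big[sR+(1-s)(1-R)\big].
$$

Assuming $\epsilon(1-b)\le1-\mathrm{SO}(R)$, their Theorem 10 bounds the sample efficiency of optimally tuned prediction-powered inference (PPI) by $2/\epsilon$. They do not treat other estimators, because the likelihood is no longer parametric. Our proof of Theorem 1 needs no parametric likelihood.

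**Theorem 4.** *For an arbitrary proxy, suppose that $\epsilon(1-b)\le1-\mathrm{SO}(R)$ for some $\epsilon>0$. Then every $\hat\theta\in\Theta$ satisfies $\tau(\hat\theta)\le 2b/\epsilon$. In particular, $\tau(\hat\theta)\le2b$ if $R\ge1/2$ almost surely.*

*Proof.* We may assume that $\hat\theta$ has finite variance. The proof of Theorem 1 applies verbatim and gives $\operatorname{Var}\hat\theta\ge v/n$, where $v=\mathbb E(s-R)^2$. Conditioning on $\tilde s$ shows that

$$
1-\mathrm{SO}(R)=2\,\mathbb E[R(1-R)]=2v.
$$

Hence $\tau(\hat\theta)\le b(1-b)/v\le 2b/\epsilon$. If $R\ge1/2$, then $2\,\mathbb E[R(1-R)]\ge\mathbb E[1-R]=1-b$, so we can take $\epsilon=1$. ∎

## 5 Related work

**Earlier proofs of the main theorem.** We know of two proofs of Theorem 2, both due to DNH. The first, in their Appendix C.2, writes $\rho^2$ as a rational function of three parameters. It differentiates in one parameter, splits into four cases, and optimizes the remaining parameters in turn.

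The second is the simpler of the two, and consists of their Proposition 9 and Theorem 10 at $\epsilon=1$. It expresses $\mathrm{SO}(R)$ as a rational function of the four cells, and bounds it in two cases. It then relates soft agreement to the Brier score, and the Brier score to $\rho^2$. Our two cell inequalities occur in the second of those cases. What we add is the observation that they bound a slope, so that (1) finishes the proof at once. Soft agreement and the Brier score are then not needed.

For Theorem 4, both the identity $1-\mathrm{SO}(R)=2v$ and the refinement from $2$ to $2b$ are already present in their proof of Theorem 10. Our contribution there is the passage to all unbiased estimators.

**Correlation in two-by-two tables.** That $\rho^2$ is the product of the two regression slopes is a textbook fact. In classifier evaluation, $p+q-1$ is called *informedness* and $r_1-r_0$ is called *markedness*. Their relation to the correlation is discussed by Powers (2011) and Chicco et al. (2021). DNH prove $\rho^2\le|p+q-1|$ by calculus, as part of their Theorem 11. This bound is also immediate from (1). The frontier assumption controls the other factor.

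**Optimality of debiasing methods.** The bound on $\tau$ in Theorem 1 is part of Theorem 5 of DNH. Closely related bounds are well known. Chaganty et al. (2018) prove worst-case optimality of control variates for model evaluation, and Zhang et al. (2019) prove minimax bounds for semi-supervised mean estimation. The asymptotic efficiency bound comes from missing data theory (Robins et al., 1994). Chen et al. (2026) apply it to binary and non-binary LLM judges. They use the affine form of $R$ in the binary case to show that tuned PPI (Angelopoulos et al., 2023) is efficient.

Corollary 3 needs a bound at each fixed distribution and each finite sample size. We obtain it by running the usual Cramér–Rao argument along a single path. The technique is standard: the reduction to a one-dimensional subproblem goes back to Stein (1956), and paths of the form $1+\delta h$ are routine in semiparametric statistics (van der Vaart, 1998, Chapter 25). Choosing a path that fixes the law of the proxy removes both the information matrix and $N$ from the calculation.

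## 6 Discussion

The proof shows where each assumption enters. The frontier assumption is used once, to ensure that no verdict makes failure more likely than success. A binary judge can therefore save more than half of the labels only if one of its verdicts does make failure the more likely outcome. High agreement alone does not guarantee this.

Unbiasedness and uniform sampling enter only through Theorem 1. Like the original result, ours makes no claim about biased estimators, or about designs that use the judge's verdicts to choose which examples to label.

## A Additional theoretical results

Nothing in the main text depends on this appendix.

### A.1 The same argument gives the exact optimal variance

Hold the function $t\mapsto r_t=\mathbb E[s\mid\tilde s=t]$ fixed at its value under the true law. Write $R_i=r_{\tilde s_i}$ and define

$$
\hat\theta^*=\frac1n\sum_{i=1}^n(s_i-R_i)+\frac1{n+N}\sum_{i=1}^{n+N}R_i .
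$$

This is the oracle estimator of semi-supervised mean estimation (Zhang et al., 2019). It is unbiased under every law, because the terms in $R_i$ cancel in expectation. For a binary proxy and $N\ge1$, it equals the tuned PPI estimator

$$
\frac1n\sum_{i\le n}s_i+\lambda^*\Big(\frac1N\sum_{i>n}\tilde s_i-\frac1n\sum_{i\le n}\tilde s_i\Big),\qquad \lambda^*=\frac{N}{n+N}(r_1-r_0).
$$

The next proposition therefore recovers the rest of Theorem 5 of DNH.

**Proposition 5.** *For an arbitrary proxy and every $\hat\theta\in\Theta$, under the true law,*

$$
\operatorname{Var}\hat\theta\ \ge\ \operatorname{Var}\hat\theta^*=\frac{\mathbb E(s-R)^2}{n}+\frac{\operatorname{Var}R}{n+N}.
$$

*For a binary proxy, this gives $\max_{\hat\theta\in\Theta}\tau(\hat\theta)=\big(1-\frac N{n+N}\rho^2\big)^{-1}$.*

### A.2 The factor two is tight

For a binary judge at the frontier, the proof of Theorem 2 shows that $R\ge1/2$. Theorem 4 then gives $\tau\le2b$. This cannot be improved, as one sees by approaching the boundary case found in the optimization of DNH.

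**Proposition 6.** *Fix $b\in(1/2,1)$ and $n\ge 1$. The supremum of $\tau(\hat\theta)$ over all $N$, all $\hat\theta\in\Theta$ and all binary judges with $1/2\le\mathrm{AG}\le b$ equals $2b$.*

## B Proofs

### B.1 Proposition 5

We follow the classical covariance argument for minimum variance (Lehmann and Casella, 1998, Chapter 2). We may assume that $\hat\theta$ has finite variance. Let

$$
g=\frac{R-b}{n+N},\qquad h=\frac{s-R}{n}+g .
$$

Then $|h|\le2$, $\mathbb Eh=0$ and $\mathbb E[h\mid\tilde s]=g$. For $|\delta|<1/2$, reweight the law of $(s,\tilde s)$ by $1+\delta h$. This reweights the law of $\tilde s$ by $1+\delta g$. Both $\hat\theta$ and $\hat\theta^*$ are unbiased under the new law, so

$$
\mathbb E\Big[(\hat\theta-\hat\theta^*)\prod_{i\le n}(1+\delta h_i)\prod_{i>n}(1+\delta g_i)\Big]=0 .
$$

Since $\sum_{i\le n}h_i+\sum_{i>n}g_i=\hat\theta^*-b$, the coefficient of $\delta$ gives $\operatorname{Cov}(\hat\theta-\hat\theta^*,\hat\theta^*)=0$. Therefore

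$$
\operatorname{Var}\hat\theta=\operatorname{Var}\hat\theta^*+\operatorname{Var}(\hat\theta-\hat\theta^*)\ge\operatorname{Var}\hat\theta^* .
$$

The formula for $\operatorname{Var}\hat\theta^*$ holds because the samples are independent and $s-R$ is uncorrelated with $R$. For a binary proxy, substitute $\mathbb E(s-R)^2=(1-\rho^2)\operatorname{Var}s$ and $\operatorname{Var}R=\rho^2\operatorname{Var}s$, both of which follow from (2). ∎

### B.2 Proposition 6

The upper bound was shown in Section A.2. For the lower bound, take $0<\eta<1-b$ and

$$
\mathrm{TN}=\mathrm{FN}=1-b-\eta,\qquad \mathrm{FP}=\eta,\qquad \mathrm{TP}=2b-1+\eta .
$$

These numbers are positive and sum to one. They give $\mathbb E s=\mathrm{AG}=b$ and $r_0=1/2$. As $\eta\to0$, we have $r_1\to1$, $q\to1$ and $p\to(2b-1)/b$. By (1), $\rho^2\to1-1/(2b)$. Letting also $N\to\infty$, Proposition 5 shows that the optimal sample efficiency factor tends to $2b$. ∎
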